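\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbf E\,}
\newcommand{\Prob}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Inverse principles and unweighted sums]
{Inverse principles in the Littlewood--Offord problem in terms of
the concentration of unweighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent identically distributed random
variables, and let $q$ be a value of the concentration function of
$\sum X_ka_k$. For $n'$ above an explicit threshold, G\"otze and
Zaitsev approximated all but $O(n')$ of the weights $a_k$ by a
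progression of prescribed rank, with a size bound of order at best
$q^{-1}(n')^{-1/2}$. We replace $(n')^{-1/2}$ by a regularized
concentration function of $X_1+\cdots+X_{n'}$. The result holds for
every distribution, with constants independent of the dimension of the
weights. If this concentration function decays like a power of $n'$,
the new factor has the optimal order for every sufficiently large fixed
rank. For aperiodic integer summands normally attracted to an
$\alpha$-stable law, $q\ge n^{-A}$ and $n'\ge n^\theta$, we obtain a
progression of bounded rank $\ell$ and size
$O(q^{-1}(n')^{-\ell/\alpha})$.
\end{abstract}

\maketitle

\section{Introduction}

This paper strengthens the inverse principle of G\"otze and Zaitsev
\cite{GZ23}. We show that the distribution of the summands affects not
only the constant in the size of the approximating progression, but
also its order of magnitude.

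For a random vector $Y$ in $\R^d$, the concentration function of its
distribution is
\[
Q(\mathcal L(Y),\tau)=\sup_{x\in\R^d}\Prob(\|Y-x\|\le\tau/2),
\]
where $\|\cdot\|$ is the Euclidean norm. Let $X,X_1,\ldots,X_n$ be
independent real random variables with common distribution $F$. Given
weights $a=(a_1,\ldots,a_n)$, $a_k\in\R^d$, put
$F_a=\mathcal L(\sum X_ka_k)$. The study of $Q(F_a,\tau)$ goes back to
Littlewood and Offord \cite{LO} and Erd\H os \cite{Erd}.

According to the inverse principles of Tao and Vu \cite{TV09} and
Nguyen and Vu \cite{NV}, a large value of $Q(F_a,\tau)$ forces most of
the weights to lie near a small progression. Eliseeva, G\"otze and
Zaitsev \cite{EGZ} derived such statements from the earlier inequalities
of Arak \cite{Arak,AZ}. Non-asymptotic versions with an explicit
dependence on $F$ were obtained in \cite{GZ18}, and this dependence was
refined in \cite{GZ23}. The gain in all these size bounds is the one
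coming from the diffusive rate $m^{-1/2}$, although the concentration of
$X_1+\cdots+X_m$ may decay much faster.

In Section~\ref{s2} we state inverse principles which use the actual
rate of decay. They are proved in Sections~\ref{s3} and~\ref{s4},
without using Arak's inequalities or Freiman's theorem.
Section~\ref{s5} contains a related one-dimensional bound for the number
of essentially different weights.

We fix some notation. The letters $c,c_0,c_1,\ldots$ stand for positive
absolute constants, and $c$ may change from place to place. The relation
$A\ll B$ means $A\le cB$, and $A\asymp B$ means $A\ll B\ll A$. Constants
in $O(\cdot)$ may depend on the quantities declared fixed. Powers of
measures are convolution powers, $\widehat F$ is the characteristic
function of $F$, and $\gamma$ is the standard Gaussian measure. Put
$\widetilde X=X_1-X_2$, $G=\mathcal L(\widetilde X)$, and let $Z_m$ have
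distribution $G^m$. Then $Q(G^m,h)\le Q(F^m,h)$, and both sides are
non-increasing in $m$. For $h>0$, let
\begin{gather*}
p(h)=\Prob(|\widetilde X|>h),\qquad
\lambda_1(h)=\E\big(1+\lfloor h/|\widetilde X|\rfloor\big)^{-1},\\
M(h)=\E\min\{1,\widetilde X^2/h^2\}.
\end{gather*}
Clearly $p(h)\le M(h)$, and $\lambda_1(h)^2\le M(h)$ by the
Cauchy--Schwarz inequality. We shall use Ess\'een's inequality \cite{Ess}
\begin{equation}\label{ess}
Q(F^m,h)\ll(m\,M(h))^{-1/2}.
\end{equation}
Comparing the indicator of a ball with a Gaussian function, we also have
\begin{equation}\label{smooth}
Q(H,1)\le e^{1/8}\int|\widehat H(t)|\,\gamma(dt)
\end{equation}
for every distribution $H$ on $\R^d$.

A \emph{convex generalized arithmetic progression} (CGAP) of rank $r$
and size $|V\cap\Z^r|$ is a set
\[
K=\{\nu_1g_1+\cdots+\nu_rg_r:\nu\in V\cap\Z^r\},\qquad g_j\in\R^d,
\]
where $V\subset\R^r$ is a symmetric convex body. For $r=0$ it is the set
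$\{0\}$. If $V$ is a coordinate box, $K$ is a \emph{symmetric GAP}. It is
\emph{proper} if different $\nu$ give different points. The two notions
are related by the following result of Tao and Vu
\cite[Theorem~1.6]{TV08}, in the form given in
\cite[Lemma~3 and Corollary~2]{GZ18}.

\begin{lemma}\label{john}
Let $V$ be a symmetric convex body in $\R^r$, $r\ge1$. Then $V\cap\Z^r$
is contained in a proper symmetric GAP of rank $\le r$ and size
$\le(cr)^{3r^2/2}|V\cap\Z^r|$, with generators in $rV\cap\Z^r$.
\end{lemma}

The result to be improved is the following part of Theorems~7 and~8 of
\cite{GZ23}. The remaining assertions of those theorems concern the
passage from CGAPs to GAPs, see Remark~\ref{gap} below.

\begin{theorem}[G\"otze and Zaitsev]\label{old}
Let $d=1$, $0<\delta\le\min\{\varkappa,\tau\}$, $q=Q(F_a,\tau)$, and let
$r\ge0$ be an integer. Let $w=p(\tau/\varkappa)$, or let
$w=\lambda_1(\tau/\varkappa)$ provided that this quantity is $\gg1$. If
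an integer $n'\le n$ satisfies
\[
n'w>\big(c^{r+1}(r+1)^{5r/2}\varkappa/(q\delta)\big)^{2/(r+1)},
\]
then all but $2n'$ of the weights are within distance $\delta$ of a CGAP
of rank $\le r$ and size
\begin{equation}\label{oldsize}
\ll 1+\frac{c^{r+1}\varkappa}{q\,\delta\sqrt{w\,n'}}.
\end{equation}
\end{theorem}

Since $w\le1$ and $\varkappa\ge\delta$, the bound \eqref{oldsize} is
never of smaller order than $q^{-1}(n')^{-1/2}$ for fixed $r$, whatever
the distribution $F$.

\section{Inverse principles}\label{s2}

From now on $\tau,\delta,n'$ are positive real numbers, $r\ge0$ is an
integer, and
\[
q=Q(F_a,\tau),\qquad h=\tau/\delta.
\]
We say that $K$ \emph{$(\delta,n')$-approximates} $a$ if
$\dist(a_k,K)<\delta$ for all but at most $n'$ indices $k$. Introduce
the regularized concentration function
\begin{equation}\label{Qr}
Q_r(y,h)=\max_{m\ge1}\ \min\{1,m/y\}^{(r+1)/2}\,Q(F^m,h),\qquad y>0.
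\end{equation}
It is non-increasing in $y$. At integer points it is the least
non-increasing majorant of $Q(F^y,h)$ which does not decay faster than
$y^{-(r+1)/2}$. Our main result is Theorem~\ref{main}.

\begin{theorem}\label{main}
Let $d=1$ and $n'M(h)\ge c_1(r+1)^4q^{-2/(r+1)}$. Then $a$ is
$(\delta,n')$-approximated by a CGAP of rank $\le r$ and size at most
\[
\max\Big\{1,\ \frac{c_1\sqrt{r+1}}{q}\,
Q_r\Big(\frac{n'}{c_1(r+1)^4},\,h\Big)\Big\}.
\]
\end{theorem}

Theorem~\ref{main} implies Theorem~\ref{old}. Indeed, \eqref{ess} gives
$Q_r(y,h)\ll(yM(h))^{-1/2}$. Apply Theorem~\ref{main} with
$\tau\delta/\varkappa$ in place of $\tau$, and note that
$Q(F_a,\tau\delta/\varkappa)\ge q\delta/(2\varkappa)$ and
$M(\tau/\varkappa)\gg w$. This yields \eqref{oldsize}, with
$(r+1)^{5/2}$ in place of $c^{r+1}$. The essential gain occurs when
\eqref{ess} is not sharp.

The multivariate results of \cite{GZ18,GZ23} are obtained coordinatewise,
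so that ranks are added and sizes are multiplied. In the next statement
nothing depends on the dimension.

\begin{theorem}\label{multi}
Let $d\ge1$ and $n'M(h)\ge c_2(r+1)^8q^{-2/(r+1)}$. Then $a$ is
$(\delta,n')$-approximated by a CGAP of rank $\le r$ and size at most
\[
\max\big\{1,\ (c_2(r+1))^{4(r+1)}\,q^{-1}Q_r(n',h)\big\}.
\]
\end{theorem}

\begin{remark}\label{gap}\rm
In both theorems the CGAP may be replaced by a proper symmetric GAP of no
larger rank, the size being multiplied by at most $(cr)^{3r^2/2}$. The
set $\{0\}$ needs no change. Otherwise, apply Lemma~\ref{john} and
perturb the generators slightly to make them rationally independent.

For $d=1$ and $a\ne0$ one also recovers the bound
$|g_j|\le2r\|a\|/\sqrt{n'}$ of \cite{GZ23}, with $2n'$ exceptions. To
this end, first cut $V$ by the condition
$|\sum\nu_jg_j|\le2\|a\|/\sqrt{n'}$. A point of $K$ nearest to $a_k$ has
modulus at most $2|a_k|$, so at most $n'$ further weights are lost.
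\end{remark}

\begin{corollary}\label{poly}
Fix $A,C,\theta,\omega>0$. Suppose that $M(h)\ge1/C$ and
$Q(F^m,h)\le Cm^{-\omega}$ for $m\le n$. If $q\ge n^{-A}$,
$n^\theta\le n'\le n$ and $n$ is large enough, then $a$ is
$(\delta,n')$-approximated by a proper symmetric GAP of rank $O(1)$ and
size at most
\[
\max\{1,\,O(q^{-1}(n')^{-\omega})\}.
\]
The constants and the threshold for $n$ do not depend on $d$.
\end{corollary}

To see this, take $r+1>\max\{2\omega,2A/\theta\}$ in
Theorem~\ref{multi} and note that $Q_r(n',h)\le C(n')^{-\omega}$. For
$\omega=1/2$, $\delta=\tau$ and fixed $d$, this is the size bound of
Nguyen and Vu \cite[Corollary~2.10]{NV}.

For random signs and $\tau=0$, Nguyen and Vu \cite[Theorem~2.5]{NV}
proved the bound $O(q^{-1}(n')^{-\ell/2})$, where $\ell$ is the rank. Our
method gives its analogue for heavy tails and $\tau>0$.

\begin{theorem}\label{stable}
Fix $A,\theta>0$, $0<\alpha\le2$, and a distribution $F$ on $\Z$ which is
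not concentrated on a coset of a proper subgroup. Assume that
$m^{-1/\alpha}Z_m$ converges in distribution to a non-degenerate
$\alpha$-stable law. If $q\ge n^{-A}$, $n^\theta\le n'\le n$ and $n$ is
large enough, then $a$ is $(\tau,n')$-approximated by a proper symmetric
GAP of rank $\ell=O(1)$ and size
\[
O\big(q^{-1}(n')^{-\ell/\alpha}\big).
\]
The constants and the threshold for $n$ do not depend on $d$ or $\tau$.
\end{theorem}

For instance, let $\Prob(X=j)$ be proportional to $(1+j^2)^{-1}$. Then
$\alpha=1$, and each generator gains a factor $n'$. For the same
distribution, \eqref{oldsize} gains only $\sqrt{n'}$ in total.

We now discuss sharpness, with $d=1$. Let $F$ be arbitrary, $n=n'+1$ and
$a_1=\cdots=a_n=2\delta$. Then $q=Q(F^n,h/2)\ge Q(F^n,h)/2$, and an
approximating CGAP has at least three points. So a size bound
$\max\{1,\Delta/q\}$ requires $\Delta\ge Q(F^{n'+1},h)$. Suppose that
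$F,h$ are fixed, $Q(F^m,h)$ has the exact order $m^{-\omega}$ with
$\omega>0$, and $r+1>2\omega$. For large $n'$ the example satisfies the
hypotheses of Theorems~\ref{main} and~\ref{multi}, and $Q_r(n',h)$ has
the same order as $Q(F^{n'+1},h)$. Thus the new factor has the optimal
order for \emph{each} such distribution.

Next, let $F$ be as in Theorem~\ref{stable}, and fix $\ell\ge1$. Take
rationally independent $g_1,\ldots,g_\ell$, and let the weights run
equally often through the points $\sum\nu_jg_j$ with $|\nu_j|\le N$,
where $N\ge1$. For small $\tau$, a set which $(\tau,n/2)$-approximates
$a$ has at least $(2N+1)^\ell/2$ points. We have
$1-\widehat G(\xi)=O(|\xi|^\alpha)$. By the truncation inequality, all
$\ell$ integer coordinates of the symmetrized weighted sum are
$O(Nn^{1/\alpha})$ with probability at least $1/2$. Hence
$q^{-1}n^{-\ell/\alpha}=O(N^\ell)$, which matches Theorem~\ref{stable}.

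We do not know whether, for fixed rank and arbitrary $F$, the function
$Q_r(n',h)$ can be replaced by $Q(F^{\lceil cn'\rceil},h)$.
Theorem~\ref{net} below achieves this for the cardinality of an
approximating set, but it does not produce a progression.

\section{The method of Bohr sets}\label{s3}

Rescaling $a$ and $\delta$, we assume in all proofs that $\tau=1$, so
that $\delta=1/h$. In this section $d$ and $r$ are arbitrary. We
construct a small set which contains most of the products $Z_ma_k$ with
high probability.

The use of level sets of the characteristic function and of their dual
sets follows Hal\'asz \cite{Hal} and Nguyen and Vu \cite{NV}. Passing
from approximate translation invariance to a Bohr set is an idea of Green
and Ruzsa \cite{GR}; see also Sanders \cite[Proposition~7.1]{San}. The
lattice description of Bohr sets goes back to Ruzsa \cite{Ruz}. For
discrete groups, Tao \cite[Theorem~1.12]{Tao} proved a statement related
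to Lemma~\ref{structure} below, with ineffective constants.

Put $\psi=1-\widehat G$, so that $|\widehat F|\le e^{-\psi/2}$, and let
\[
\Psi(t)=\frac12\|t\|^2+\frac12\sum_{k=1}^n\psi(\langle t,a_k\rangle),
\qquad D=\frac{r+1+d}2\ge1.
\]
The inequality $(1-\cos x)(1-\cos y)\ge0$ gives
\begin{equation}\label{par}
\psi(x+y)+\psi(x-y)\le2\psi(x)+2\psi(y),
\end{equation}
and the same inequality holds for $\Psi$.

\begin{lemma}\label{freq}
There is $s\ge D$ such that $\Omega=\{t:\Psi(t)\le s\}$ satisfies
$\vol\Omega\ge q(s/D)^D$, and the Bohr sets
\[
B(\eta)=\{x\in\R^d:\dist(\langle t,x\rangle,2\pi\Z)\le\eta
\ \text{ for all }t\in\Omega\}
\]
satisfy, for all $m\ge1$ and $0<\eta\le D^{-1/2}$,
\begin{equation}\label{escape}
\sum_{k=1}^n\Prob\big(Z_ma_k\notin B(\eta)\big)\le c_3\,mDs/\eta^2.
\end{equation}
Here $c_3\ge1$.
\end{lemma}

\begin{proof}
Let $W(u)=\vol\{\Psi\le u\}$. The function $W(u)/u^D$ is upper
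semicontinuous and tends to zero at infinity, since $D>d/2$. Let $s$ be a
point of its maximum on $[D,\infty)$. Then
$W(u)\le W(s)(\max\{u,D\}/s)^D$ for all $u>0$. As $\Gamma(D+1)\le D^D$,
we get, for $0<\lambda\le1$,
\begin{equation}\label{I}
I(\lambda):=\int e^{-\lambda\Psi(t)}dt
=\int_0^\infty e^{-u}W(u/\lambda)\,du
\le2W(s)\Big(\frac D{\lambda s}\Big)^D.
\end{equation}
By \eqref{smooth}, $q\le e^{1/8}(2\pi)^{-d/2}I(1)\le I(1)/2$. This proves
the volume bound.

Let $\mu_\lambda$ have density $e^{-\lambda\Psi}/I(\lambda)$. The
derivative of $-\log I(\lambda)$ with respect to $\log\lambda$ is
$\lambda\int\Psi\,d\mu_\lambda$. We have $I(1/(16s))\ge e^{-1/16}W(s)$
and, by \eqref{I}, $I(1/(32Ds))\le2W(s)(32D^2)^D$. The mean value
theorem, applied on an interval of length $\log(2D)$, gives $\lambda$
with
\begin{equation}\label{lam}
\frac1{32D}\le\lambda s\le\frac1{16},\qquad
\lambda\int\Psi\,d\mu_\lambda\ll D.
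\end{equation}

Let $\phi$ be the square root of the density of $\mu_\lambda$. For
$t\in\Omega$ and $x\in\R^d$, consider the unitary operators
$Tf(y)=f(y+t)$ and $Uf(y)=e^{i\langle y,x\rangle}f(y)$ in $L^2(\R^d)$. By
the inequality of arithmetic and geometric means and \eqref{par},
\[
(T\phi,\phi)=\int\phi(y)\,\frac{\phi(y+t)+\phi(y-t)}2\,dy
\ge e^{-\lambda\Psi(t)/2}.
\]
Hence $\|T\phi-\phi\|_2\le\sqrt{\lambda s}\le1/4$. Put
$\sigma(x)=\|U\phi-\phi\|_2$. The identity
\[
(T-1)(U-1)-(U-1)(T-1)=(e^{i\langle t,x\rangle}-1)\,UT
\]
implies
\[
|e^{i\langle t,x\rangle}-1|\,|(UT\phi,\phi)|
\le2\sqrt{\lambda s}\,\sigma(x).
\]
If $\sigma(x)\le1/4$, then $\|UT\phi-\phi\|_2\le1/2$ and so
$|(UT\phi,\phi)|\ge1/2$. In this case
$\dist(\langle t,x\rangle,2\pi\Z)\le2\pi\sqrt{\lambda s}\,\sigma(x)$ for
all $t\in\Omega$. Since $\eta^2/(\lambda s)\le32$, it follows that
$\sigma(x)^2\gg\eta^2/(\lambda s)$ for every $x\notin B(\eta)$. On the
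other hand, $1-\widehat G^m\le m\psi$ and \eqref{lam} give
\[
\sum_k\E\sigma(Z_ma_k)^2
=2\sum_k\int\big(1-\widehat G^m(\langle y,a_k\rangle)\big)\mu_\lambda(dy)
\le4m\int\Psi\,d\mu_\lambda\ll\frac{mD}\lambda.
\]
Markov's inequality yields \eqref{escape}.
\end{proof}

Let $\mathcal E$ be the space of bounded real functions on $\Omega$ with
the supremum norm. For an additive subgroup $\Lambda\subset\mathcal E$,
write $\Lambda(\eps)=\{v\in\Lambda:\|v\|_\infty\le\eps\}$. Put
$C_0=4(16\pi^2dD)^{d/2}$.

\begin{lemma}\label{lattice}
There are a subgroup $\Lambda\subset\mathcal E$ and a homomorphism
$\Phi:\Lambda\to\R^d$ with the following properties.

$1$. For every $\eta>0$, each point of $B(\eta)$ is within distance $1/4$
of $\Phi(\Lambda((d+1)\eta))$.

$2$. $|\Lambda(1/2)|\le C_0\,q^{-1}(D/s)^{(r+1)/2}$.

$3$. If $0<\eps\le\eps'\le1/2$ and $\Lambda(\eps)$ contains $j\ge1$
linearly independent vectors, then
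$|\Lambda(\eps)|\le(12j\eps/\eps')^j\,|\Lambda(\eps')|$.

$4$. Let $0<\eps\le1/2$, $0<R\le\infty$ and
$\Lambda'=\{v\in\Lambda(\eps):\|\Phi v\|\le R\}$. Then $\Phi(\Lambda')$
is a CGAP of size $|\Lambda'|$, whose rank is the dimension of the linear
span of $\Lambda'$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the group of all $v\in\mathcal E$ for which there is
$x\in\R^d$ with $v(t)\equiv\langle t,x\rangle\pmod{2\pi}$ on $\Omega$.
Such an $x$ is unique, because $\Omega$ has positive volume and is not
covered by countably many hyperplanes. Denote it by $\Phi v$. The linear
functions $l_x(t)=\langle t,x\rangle$ belong to $\mathcal G$, and
$\|l_x\|_\infty\le\sqrt{2s}\,\|x\|$.

Choose $t_1,\ldots,t_d$ in the compact set $\Omega$ with the largest
$|\det(t_1,\ldots,t_d)|$. By Cramer's rule, every $t\in\Omega$ is a linear
combination of them with coefficients in $[-1,1]$. Define a linear map
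$\Pi:\mathcal E\to\R^d$ by $\langle t_j,\Pi v\rangle=v(t_j)$, and let
$|x|_*^2=\sum_j\langle t_j,x\rangle^2$. Then
\[
\Pi l_x=x,\qquad \|l_x\|_\infty\le\sqrt d\,|x|_*,\qquad
|\Pi v|_*\le\sqrt d\,\|v\|_\infty.
\]
Use orthonormal coordinates in which $|\cdot|_*^2$ is diagonal, and put
\[
\zeta=(4sd)^{-1/2},\qquad
\Lambda=\{v\in\mathcal G:\Pi v\in\zeta\Z^d\}.
\]
Every $y\in[-\zeta/2,\zeta/2]^d$ satisfies $\|y\|\le1/4$ and
$\|l_y\|_\infty\le1/2$.

1. If $x\in B(\eta)$, then $x=\Phi v$ for some $v\in\mathcal G$ with
$\|v\|_\infty\le\eta$. Let $y$ be the difference between $\Pi v$ and a
nearest point of $\zeta\Z^d$. Each coordinate of $y$ is at most the
corresponding coordinate of $\Pi v$ in modulus. So $|y|_*\le|\Pi v|_*$ and
$\|l_y\|_\infty\le d\eta$. Thus $v-l_y\in\Lambda((d+1)\eta)$, and
$\Phi(v-l_y)=x-y$.

2. For $v\in\Lambda(1/2)$ and $y\in(-\zeta/2,\zeta/2)^d$, the point
$\Phi v+y$ lies in $B(1)$. All these points are distinct. Indeed, if
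$\Phi v+y=\Phi v'+y'$, then $v+l_y-v'-l_{y'}$ takes values in $2\pi\Z$ and
has norm at most $2$, so it vanishes. Applying $\Pi$ gives $y=y'$, and
then $v=v'$. Hence $\zeta^d|\Lambda(1/2)|\le\vol B(1)$. For $x\in B(1)$ we
have $|\int_\Omega e^{i\langle t,x\rangle}dt|\ge\frac12\vol\Omega$, so
Plancherel's theorem gives $\vol B(1)\le4(2\pi)^d/\vol\Omega$. It remains
to insert the volume bound of Lemma~\ref{freq}.

3. We may assume that $\eps\le\eps'/(2j)$. Let $\mathcal E'$ be the span
of the $j$ given vectors. Take a maximal subset $\mathcal N$ of
$\Lambda(\eps'/2)\cap\mathcal E'$ with mutual distances greater than
$2\eps$. The sets $w+\Lambda(\eps)$, $w\in\mathcal N$, are disjoint
subsets of $\Lambda(\eps')$. Any point of $\mathcal E'$ of norm at most
$\eps'/4$ is within $j\eps/2$ of an integer combination of the given
vectors. This combination lies in $\Lambda(\eps'/2)$, so the point is
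within $3j\eps$ of $\mathcal N$. Comparing volumes in $\mathcal E'$, we get
$|\mathcal N|\ge(\eps'/(12j\eps))^j$.

4. By part~2 the group $\Lambda$ is discrete. Its intersection with the
span of $\Lambda'$ is therefore a lattice of full rank in that span. In a
basis of this lattice, $\Phi$ has the form $\nu\mapsto\sum\nu_jg_j$. The
two conditions defining $\Lambda'$, read for real $\nu$, define a
symmetric convex body.
\end{proof}

We now stop at the radius at which the rank would exceed $r$. Put
\[
\eps_0=\frac1{24(r+1)},\qquad \beta_0=9c_3(d+1)^2D^2\eps_0^{-2}.
\]

\begin{lemma}\label{structure}
There are $0<\eps\le\eps_0$ and $\beta$ such that $\Lambda(2\eps/3)$ spans
a space of dimension at most $r$ and, with $\eta=\eps/(3d+3)$,
\begin{gather}
\sum_{k=1}^n\Prob\big(Z_ma_k\notin B(\eta)\big)\le m\beta
\quad\text{for all }m\ge1,\label{a}\\
|\Lambda(\eps)|\le C_0\,q^{-1}(\beta_0/\beta)^{(r+1)/2},\label{b}\\
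\beta_0\le\beta\le\beta_0\,(C_0/q)^{2/(r+1)}.\label{c}
\end{gather}
\end{lemma}

\begin{proof}
Let $\eps$ be the least number in $(0,\eps_0]$ for which $\Lambda(\eps)$
contains $r+1$ linearly independent vectors. If there is no such number,
let $\eps=\eps_0$. In both cases
$|\Lambda(\eps)|\le(\eps/\eps_0)^{r+1}|\Lambda(1/2)|$; in the first case
this is part~3 of Lemma~\ref{lattice}. Put $\beta=c_3Ds/\eta^2$. Since
$\eta\le D^{-1/2}$, inequality \eqref{a} follows from \eqref{escape}.
Further, $\beta_0/\beta=(\eps/\eps_0)^2D/s\le1$, and part~2 of
Lemma~\ref{lattice} gives \eqref{b}. The upper bound in \eqref{c} follows
from $|\Lambda(\eps)|\ge1$.
\end{proof}

\section{Proofs of the inverse principles}\label{s4}

We keep the notation of Lemma~\ref{structure}. Given $m$, call an index
$k$ \emph{regular} if $\Prob(Z_ma_k\notin B(\eta))\le1/8$. By \eqref{a},
at most $8m\beta$ indices are not regular.

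The next lemma is the main step. We multiply the weights by a typical
short gap in the distribution of $Z_m$. The resulting copy of the weights
fits between consecutive multiples of the largest regular weight, so that
about $1/Q(F^m,h)$ disjoint copies can be placed in $\Lambda(\eps)$. For
finite sets of reals, inserting one set into the gaps of another is a
familiar device in sumset estimates, see for instance \cite{RSSS}.

\begin{lemma}\label{divide}
If $\rho=Q(F^m,h)\le1/8$, then all but $14m\beta$ of the weights are within
distance $\delta/2$ of a CGAP of rank $\le r$ and size at most
$\max\{1,\,96\rho\,|\Lambda(\eps)|\}$.
\end{lemma}

\begin{proof}
If all regular weights have norm at most $\delta/2$, take the CGAP
$\{0\}$. Otherwise let $a_*$ be a regular weight of largest norm.

Let $f$ be a non-decreasing function on $(0,1)$ which maps Lebesgue
measure to $G^m$. For $0<y<1-2\rho$, put $u(y)=f(y+2\rho)-f(y)$. The
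interval $[f(y),f(y+2\rho)]$ has $G^m$-measure at least
$2\rho>Q(G^m,h)$. Hence $u(y)>h$. Let $u_0$ be a median of $u(\cdot)$.
Each of the sets
\[
J_-=\{y:u(y)\le u_0\},\qquad J_+=\{y:u(y)\ge u_0\}
\]
has measure at least $3/8$.

Count the indices $k$ for which $f(y)a_k$ or $f(y+2\rho)a_k$ lies outside
$B(\eta)$. By \eqref{a}, the integral of this count over $y$ is at most
$2m\beta$. Fix $y\in J_-$ for which the count is at most $6m\beta$, and
write $u=u(y)$. Then $h<u\le u_0$ and $u\|a_*\|>1/2$.

All but $14m\beta$ indices are regular and satisfy $ua_k\in B(2\eta)$. For
such an index, part~1 of Lemma~\ref{lattice} gives
$v\in\Lambda(2\eps/3)$ with $\|ua_k-\Phi v\|\le1/4$. This $v$ belongs to
\[
\Lambda'=\{v\in\Lambda(2\eps/3):\|\Phi v\|\le2u\|a_*\|\}.
\]
Thus $a_k$ is within $1/(4u)<\delta/4$ of $K=u^{-1}\Phi(\Lambda')$. This
set is a CGAP of rank $\le r$ and size $|\Lambda'|$.

It remains to estimate $|\Lambda'|$. Since $a_*$ is regular, the set
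$Y=\{y\in J_+:f(y)a_*\in B(\eta)\}$ has measure at least $1/4$. A maximal
subset $y_1<\cdots<y_L$ of $Y$ with mutual distances at least $2\rho$
therefore has $L\ge1/(16\rho)$ elements. Moreover,
\[
f(y_{i+1})-f(y_i)\ge u(y_i)\ge u_0\ge u.
\]
Choose $w_i\in\Lambda(\eps/3)$ with $\|\Phi w_i-f(y_i)a_*\|\le1/4$. If
$w_i+\Lambda'$ meets $w_j+\Lambda'$, then
\[
|i-j|\,u\|a_*\|\le\|\Phi w_i-\Phi w_j\|+1/2
\le4u\|a_*\|+1/2\le5u\|a_*\|.
\]
Hence the sets $w_i+\Lambda'$, $i=1,7,13,\ldots$, are disjoint. They lie in
$\Lambda(\eps)$, and so
$|\Lambda'|\le6|\Lambda(\eps)|/L\le96\rho\,|\Lambda(\eps)|$.
\end{proof}

By \eqref{ess}, we can choose $m_0=\lceil c_0/M(h)\rceil$ so that
\begin{equation}\label{m0}
Q(F^m,2h)\le1/8\quad\text{for }m\ge m_0.
\end{equation}

\begin{proof}[Proof of Theorem~$\ref{main}$]
For the moment let $d$ be arbitrary, and suppose that
\begin{equation}\label{cond}
n'\ge28\,m_0\,\beta_0\,(C_0/q)^{2/(r+1)}.
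\end{equation}
Take $m=\lfloor n'/(14\beta)\rfloor$. By \eqref{c}, we have $m\ge m_0$ and
\[
\beta_0/\beta\le\min\{1,\,28\beta_0m/n'\}.
\]
By Lemma~\ref{divide}, \eqref{b} and \eqref{Qr}, all but $n'$ weights are
within $\delta/2$ of a CGAP of rank $\le r$ and size at most
\begin{equation}\label{size}
\max\big\{1,\ 96\,C_0\,q^{-1}Q_r\big(n'/(28\beta_0),h\big)\big\}.
\end{equation}
For $d=1$ we have $\beta_0\asymp(r+1)^4$, $C_0\asymp\sqrt{r+1}$ and
$C_0^{2/(r+1)}\ll1$. Thus \eqref{cond} follows from the hypothesis, and
\eqref{size} gives the required bound.
\end{proof}

To remove the dependence on $d$, we use a standard argument based on
H\"older's inequality, in the spirit of \cite{Hal}.

\begin{lemma}\label{dim}
Let $M(h)>0$. All but $c(r+1)q^{-2/(r+1)}/M(h)$ of the weights are within
distance $\delta/2$ of a linear subspace of dimension at most $r$.
\end{lemma}

\begin{proof}
Call a tuple of weights $(b_0,\ldots,b_r)$ \emph{free} if each $b_i$ is at
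distance greater than $\delta/2$ from the span of its predecessors. Suppose
that there are $2m$ free tuples with disjoint sets of indices. By
\eqref{smooth} and H\"older's inequality, one of them satisfies
\[
q\le2\int\prod_{i=0}^r\widehat G^m(\langle t,b_i\rangle)\,\gamma(dt).
\]
Given the projection of $t$ on the span of $b_0,\ldots,b_{i-1}$, the
variable $\langle t,b_i\rangle$ is Gaussian with standard deviation greater
than $1/(2h)$. The conditional expectation of the $i$th factor is therefore
at most $\E\exp(-Z_m^2/(8h^2))\ll Q(F^m,h)$. Integrating successively and
using \eqref{ess}, we obtain $q\le(c/(mM(h)))^{(r+1)/2}$.

So a maximal family of disjoint free tuples has
$\ll q^{-2/(r+1)}/M(h)$ members. After its removal no free tuple remains.
Choosing the remaining weights greedily then gives the subspace.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{multi}$]
If $d>r+1$, project all weights orthogonally on a subspace of dimension
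$r+1$ containing the subspace of Lemma~\ref{dim}. All but $n'/2$ weights
move by at most $\delta/2$, and $q$ does not decrease. By Pythagoras'
theorem it suffices to treat $d\le r+1$, with accuracy $\delta/2$ and
$n'/2$ exceptions.

In this case $\beta_0\ll(r+1)^6$ and $C_0\le(c(r+1))^{r+1}$. Thus
\eqref{cond} holds for $n'/2$. The result follows from \eqref{size} and the
inequality $Q_r(y/T,h)\le T^{(r+1)/2}Q_r(y,h)$, valid for $T\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{stable}$]
Here $\tau=\delta=h=1$. Fix $r$ with $r+1\ge8A/\theta$, so that
$q^{-2/(r+1)}\le(n')^{1/4}$. As in the previous proof, we may assume that
$d\le r+1$, provided that we use accuracy $1/2$ and only $n'/2$
exceptions. Take $m=\lfloor n'/(16\beta)\rfloor$. Then at most $n'/2$
indices are not regular, and $(n')^{3/4}=O(m)$ by \eqref{c}.

The distribution $G$ has maximal span $1$. Let $\varphi$ be the density of
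the limiting symmetric stable law. Gnedenko's local limit theorem
\cite[Section~4.2]{IL} gives
\[
\sum_{x\in\Z}\big|\Prob(Z_m=x)
-m^{-1/\alpha}\varphi(xm^{-1/\alpha})\big|\to0 .
\]
The function $\varphi$ has bounded variation. So there is $c_F>0$ with the
following property for large $m$. If
$1\le j\le R:=\lfloor c_Fm^{1/\alpha}\rfloor$, then the distributions of
$Z_m$ and $Z_m+j$ differ by at most $1/2$ on every set.

Let $k$ be regular and $1\le j\le R$. The events $Z_ma_k\in B(\eta)$ and
$(Z_m+j)a_k\in B(\eta)$ have probabilities at least $7/8$ and $3/8$. They
intersect, and hence $ja_k\in B(2\eta)$. For $t\in\Omega$, let
$x\in[-2\eta,2\eta]$ be congruent to $\langle t,a_k\rangle$ modulo $2\pi$.
Since $4\eta<\pi$, induction on $j$ gives $|jx|\le2\eta$ for $j\le R$. Thus
$a_k\in B(2\eta/R)$.

By Lemma~\ref{lattice}, all regular weights are within $1/4$ of the CGAP
$\Phi(\Lambda(2\eps/(3R)))$. Let $\ell\le r$ be its rank. Part~3 of that
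lemma and \eqref{b} bound its size by
\begin{equation}\label{st}
O\big(R^{-\ell}|\Lambda(\eps)|\big)
=O\big(q^{-1}\beta^{-(r+1)/2}m^{-\ell/\alpha}\big).
\end{equation}
The size and $\beta$ are at least $1$, so
$n^{3\theta\ell/(4\alpha)}=O(n^A)$. For large $n$ this forces
$\ell/\alpha\le2A/\theta\le(r+1)/2$. As $m\beta\asymp n'$, the right-hand
side of \eqref{st} is $O(q^{-1}(n')^{-\ell/\alpha})$. Finally, pass to a
proper GAP as in Remark~\ref{gap}. If the rank decreases in this step, the
required bound only becomes weaker.
\end{proof}

\section{The number of essentially different weights}\label{s5}

If the approximating set is not required to be a progression, then no
regularization is needed and all constants are absolute.

\begin{theorem}\label{net}
Let $d=1$ and $n'M(h)\ge c_4\log(2/q)$. Then $a$ is
$(\delta,n')$-approximated by a set $K\ni0$ with
\[
|K|\le1+c_4\,q^{-1}Q\big(F^{\lceil n'/128\rceil},h\big).
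\]
\end{theorem}

\begin{proof}
Again let $\tau=1$, and put $\chi(t)=\frac12\sum_k\psi(ta_k)$. By
\eqref{smooth}, $q\le2\int_0^\infty e^{-u}\gamma\{\chi\le u\}\,du$. Hence
there is $s\ge1$ such that the set $\Omega=\{\chi\le s\}$ satisfies
\[
\gamma(\Omega)\ge q\,e^{s/2}/8.
\]
In particular, $s\ll\log(2/q)$. For all but $n'$ indices, the
$\gamma$-average of $\psi(ta_k)$ over $\Omega$ is at most $2s/n'$. Among the
corresponding weights, choose a maximal set $\{b_1,\ldots,b_N\}$ such that
the points $0,b_1,\ldots,b_N$ have mutual distances at least $\delta$. These
points form the set $K$.

We may assume that $N\ge1$ and that $b_1$ has the largest modulus. By
Markov's inequality, there is $\Omega'\subset\Omega$ with
$\gamma(\Omega')\ge\gamma(\Omega)/2$ on which
\begin{equation}\label{good}
\psi(tb_1)+\frac1N\sum_{j=1}^N\psi(tb_j)\le\frac{8s}{n'}.
\end{equation}
Let $Z$ have the compound Poisson distribution $H$ with
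$\widehat H=e^{-n'\psi/64}$, and put
\[
\Theta(u)=\E e^{-Z^2/(2u^2)}=\int\widehat H(y/u)\,\gamma(dy),
\qquad \zeta=e^{-s/8}.
\]
We have $Q(H,u)\ll\Theta(u)$ by \eqref{smooth}. Splitting the line into
intervals of length $u$ gives the reverse inequality. We claim that
\begin{equation}\label{claim}
N\ll\Theta(h)/q.
\end{equation}

For a symmetric measure $\nu$ of mass at most $1$ on $\{|z|>h\}$, to be
chosen below, set $f(t)=N^{-1}\sum_j\widehat\nu(tb_j)$. If $|z|>h$, the
points $zb_j$ have mutual distances greater than $1$. They lie in the
interval $I_z=[-|zb_1|,|zb_1|]$, and $|zb_1|>1$. Therefore
\begin{equation}\label{sep}
\sum_{j=1}^Ne^{-(zb_j+x)^2/2}\ll e^{-\dist(x,I_z)^2/4},\qquad x\in\R.
\end{equation}

Suppose first that $\Theta(h)\ge\zeta/4$. Let $\nu$ be the distribution of
$Z_{m_0}$ conditioned on $|Z_{m_0}|>h$. By \eqref{m0},
$1-\widehat\nu\le2m_0\psi$. So $f\ge1-16m_0s/n'\ge1/2$ on $\Omega'$, if
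$c_4$ is large. Expanding the square and using \eqref{sep}, we get
$\int f^2d\gamma\ll1/N$. Hence $N\ll1/\gamma(\Omega)\ll\zeta/q$, which
implies \eqref{claim}.

Now suppose that $\Theta(h)<\zeta/4$. The function $\Theta$ is continuous
and tends to $1$ at infinity, so there is $u>h$ with
$\Theta(u)=4\Theta(h)/\zeta$. Consider the localized distribution
$H_u(dz)=e^{-z^2/(2u^2)}H(dz)/\Theta(u)$. By \eqref{par} and the inequality
of arithmetic and geometric means,
\[
\widehat H_u(x)=\frac1{\Theta(u)}\int
\frac{\widehat H(x+y/u)+\widehat H(x-y/u)}2\,\gamma(dy)\ge\widehat H(x).
\]
This is a correlation inequality of the type introduced by Ginibre
\cite{Gin}. Also,
$H_u\{|z|\le h\}\le e^{1/2}\Theta(h)/\Theta(u)\le\zeta/2$. Let $\nu$ be the
restriction of $H_u$ to $\{|z|>h\}$. Then
$\widehat\nu\ge\widehat H-\zeta/2$. By \eqref{good} and Jensen's
inequality, $f\ge\zeta/2$ and $\widehat H(tb_1)\ge\zeta$ on $\Omega'$.
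Consequently,
\begin{align*}
\frac{\zeta^3\gamma(\Omega)}8
&\le\int f(t)^2\,\widehat H(tb_1)\,\gamma(dt)\\
&=\frac1{N^2}\sum_{i,j}\iint
\E e^{-(zb_j+z'b_i+Zb_1)^2/2}\,\nu(dz)\,\nu(dz').
\end{align*}
Fix $i,z,z'$. By \eqref{sep}, the sum of the expectations over $j$ is
\[
\ll Q\big(\mathcal L(Zb_1),|zb_1|\big)=Q(H,|z|)\ll(1+|z|/u)\,\Theta(u).
\]
Furthermore,
\[
\int(1+|z|/u)\,\nu(dz)\le\frac{\E(1+|Z|/u)\,e^{-Z^2/(2u^2)}}{\Theta(u)}
\ll\frac{Q(H,u)}{\Theta(u)}\ll1.
\]
Thus $\zeta^3\gamma(\Omega)\ll\Theta(u)/N$. Since
$\zeta^4\gamma(\Omega)\ge q/8$, we obtain \eqref{claim} again.

Finally, $Z$ is a sum of a Poisson number of copies of $\widetilde X$, with
mean number $n'/64$. This number is less than $n'/128$ with probability at
most $e^{-n'/512}$. Therefore
\[
\Theta(h)\ll Q\big(F^{\lceil n'/128\rceil},h\big)+e^{-n'/512}.
\]
For large $c_4$, the second term contributes at most $1/2\le N/2$ to the
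bound \eqref{claim}. The theorem follows.
\end{proof}

\begin{corollary}\label{SS}
Let $d=1$ and $|a_j-a_k|\ge2\delta$ for $j\ne k$. Then, for every
distribution $F$,
\[
Q(F_a,\tau)\ll\frac1n\,Q\big(F^{\lceil n/256\rceil},\tau/\delta\big)
+e^{-c\,n\,M(\tau/\delta)}.
\]
\end{corollary}

\begin{proof}
Take $n'=n/2$. If $n\le3$ or the hypothesis of Theorem~\ref{net} fails, the
second term gives the bound. Otherwise $|K|\ge n/2$, because each point of
$K$ approximates at most one weight.
\end{proof}

For random signs, Corollary~\ref{SS} is the bound $Q(F_a,0)\ll n^{-3/2}$ of
S\'ark\"ozy and Szemer\'edi \cite{SS} for distinct weights.

\begin{thebibliography}{99}

\bibitem{Arak} T.~V. Arak, \emph{On the convergence rate in Kolmogorov's
uniform limit theorem.~I}, Theory Probab. Appl. \textbf{26} (1981), 219--239.

\bibitem{AZ} T.~V. Arak and A.~Yu. Zaitsev, \emph{Uniform limit theorems for
sums of independent random variables}, Proc. Steklov Inst. Math.
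\textbf{174} (1988).

\bibitem{EGZ} Yu.~S. Eliseeva, F. G\"otze and A.~Yu. Zaitsev, \emph{Arak
inequalities for concentration functions and the Littlewood--Offord
problem}, Theory Probab. Appl. \textbf{62} (2018), 196--215.

\bibitem{Erd} P. Erd\H os, \emph{On a lemma of Littlewood and Offord}, Bull.
Amer. Math. Soc. \textbf{51} (1945), 898--902.

\bibitem{Ess} C.-G. Ess\'een, \emph{On the concentration function of a sum of
independent random variables}, Z. Wahrsch. Verw. Gebiete \textbf{9} (1968),
290--308.

\bibitem{Gin} J. Ginibre, \emph{General formulation of Griffiths'
inequalities}, Comm. Math. Phys. \textbf{16} (1970), 310--328.

\bibitem{GZ18} F. G\"otze and A.~Yu. Zaitsev, \emph{New applications of
Arak's inequalities to the Littlewood--Offord problem}, Eur. J. Math.
\textbf{4} (2018), 639--663; arXiv:1611.00831.

\bibitem{GZ23} F. G\"otze and A.~Yu. Zaitsev, \emph{Improved applications of
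Arak's inequalities to the Littlewood--Offord problem}, Zap. Nauchn. Sem.
POMI \textbf{535} (2024), 70--91; theorem numbers refer to arXiv:2304.02268.

\bibitem{GR} B. Green and I.~Z. Ruzsa, \emph{Freiman's theorem in an
arbitrary abelian group}, J. Lond. Math. Soc. (2) \textbf{75} (2007),
163--175.

\bibitem{Hal} G. Hal\'asz, \emph{Estimates for the concentration function of
combinatorial number theory and probability}, Period. Math. Hungar.
\textbf{8} (1977), 197--211.

\bibitem{IL} I.~A. Ibragimov and Yu.~V. Linnik, \emph{Independent and
stationary sequences of random variables}, Wolters-Noordhoff, Groningen, 1971.

\bibitem{LO} J.~E. Littlewood and A.~C. Offord, \emph{On the number of real
roots of a random algebraic equation.~III}, Mat. Sbornik \textbf{12} (1943),
277--286.

\bibitem{NV} H. Nguyen and V. Vu, \emph{Optimal inverse Littlewood--Offord
theorems}, Adv. Math. \textbf{226} (2011), 5298--5319.

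\bibitem{Ruz} I.~Z. Ruzsa, \emph{Generalized arithmetical progressions and
sumsets}, Acta Math. Hungar. \textbf{65} (1994), 379--388.

\bibitem{RSSS} I.~Z. Ruzsa, G. Shakan, J. Solymosi and E. Szemer\'edi,
\emph{On distinct consecutive differences}, in: Combinatorial and Additive
Number Theory IV, Springer, 2021, 425--434.

\bibitem{San} T. Sanders, \emph{A Freiman-type theorem for locally compact
abelian groups}, Ann. Inst. Fourier \textbf{59} (2009), 1321--1335.

\bibitem{SS} A. S\'ark\"ozy and E. Szemer\'edi, \emph{\"Uber ein Problem von
Erd\H os und Moser}, Acta Arith. \textbf{11} (1965), 205--208.

\bibitem{Tao} T. Tao, \emph{Inverse theorems for sets and measures of
polynomial growth}, Q. J. Math. \textbf{68} (2017), 13--57.

\bibitem{TV08} T. Tao and V. Vu, \emph{John-type theorems for generalized
arithmetic progressions and iterated sumsets}, Adv. Math. \textbf{219}
(2008), 428--449.

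\bibitem{TV09} T. Tao and V. Vu, \emph{Inverse Littlewood--Offord theorems
and the condition number of random discrete matrices}, Ann. of Math. (2)
\textbf{169} (2009), 595--632.

\end{thebibliography}

\end{document}
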